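# How Much Model Error Can an Ellipsoidal Tube Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning-based model predictive control encloses predicted trajectories in ellipsoids. These are computed step by step with a minimum-trace formula, and the model error charged at each step grows with the current ellipsoid. Overestimates are therefore fed back, and the predictions can diverge although the exact sets stay bounded. In this paper, we determine when this happens. For linearized dynamics with peak-to-peak gain $G$, exact propagation tolerates Lipschitz constants up to $1/G$. We show that, in the worst case, the minimum-trace rule tolerates only order $G^{-2}$, while the best causal ellipsoidal rule tolerates $(\sqrt2+o(1))G^{-3/2}$. A cube root in place of the usual square root attains this optimum. For given disturbances, we find the exact minimax overestimation factor for every gain and horizon, and one parameter-free rule that attains all of these values. For time-invariant loops, we prove global convergence of the minimum-trace recursion and compute the Lipschitz constant at which it loses boundedness.

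## I. Introduction

A safe learning controller must predict where a partially unknown system can go. The SafeMPC scheme of Koller et al. [1] does so with a tube of ellipsoids. Each ellipsoid is mapped through the linearized closed loop, an error term is added, and the sum is enclosed in the ellipsoid of smallest trace within a standard family. The error term contains a Lipschitz remainder proportional to the radius of the current ellipsoid. In the pendulum experiments of [1], the tube already hinders exploration at a horizon of five steps.

In this paper, we ask how much model error this loop tolerates before the tube diverges, and whether a different choice of ellipsoids would tolerate more. Table I gives the answer. The trace rule squares the gain of the closed loop. The exponent can be lowered from $2$ to $3/2$ by changing one scalar formula, and no choice of ellipsoids lowers it further.

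**Table I.** Worst case over dynamics of gain at most $G$, as $G\to\infty$ in fixed dimension $p\ge2$.

| Propagation | Radius under unit disturbances | Tolerated Lipschitz constant |
|---|---|---|
| Exact sets | $G$ | $1/G$ |
| Best causal ellipsoidal rule | $(1+o(1))\,G^{3/2}/\sqrt2$ | $(\sqrt2+o(1))\,G^{-3/2}$ |
| Cube-root rule (this paper) | $(1+o(1))\,G^{3/2}/\sqrt2$ | $(\sqrt2+o(1))\,G^{-3/2}$ |
| Trace rule | $\Theta(G^2)$ | $\Theta(G^{-2})$ |

Two exact results accompany the table. For given disturbances, the smallest overestimation factor that a causal rule can guarantee after $T$ steps is

$$\sqrt{\frac{G+1}{2}\left(1-\Big(\frac{G-1}{G+1}\Big)^{T}\right)} .$$

For each stable time-invariant loop, the trace rule has an explicit tolerance $1/\kappa$, where $\kappa$ is obtained from one scalar equation.

*Outline.* We discuss earlier work in Sec. II, state the problem in Sec. III and collect facts about ellipsoids in Sec. IV. Sec. V treats given disturbances, and Sec. VI adds the feedback through the error term. Sec. VII analyzes time-invariant loops. Consequences for SafeMPC and a worked example follow in Sec. VIII, and Sec. IX concludes.

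## II. Related Work

One line of work uses ellipsoidal tubes for learned dynamics. The survey [2] notes the conservatism of this approach, and related propagation schemes appear in recent safety filters [3]. The underlying one-parameter bound on a Minkowski sum and its trace-optimal weight are classical [4]–[6]. Later work optimizes the enclosure of one given sum [7], [8]. We are concerned with the accumulated effect of many enclosures.

Closest to this paper are Nazin [9] and Nazin and Polyak [10], who study the limiting behavior of such recursions for fixed disturbance sets. Boundedness of the trace recursion for stable time-invariant systems goes back to their work, and we claim no novelty for its fixed-point equation. We are not aware of an earlier proof of global convergence, or of sharp thresholds when the disturbance depends on the tube. In validated numerics, accumulated overestimation is called the wrapping effect [11], and stability of enclosures under sufficiently small uncertainty is shown in [12].

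Another line of work bounds peak-to-peak gains by invariant ellipsoids [13], [14]. Such bounds are known to be loose for some systems [15]. Theorem 5 quantifies the loss exactly, for time-varying dynamics and arbitrary causal rules. The loss can be reduced by storing richer sets [16], [17]; our lower bounds concern one ellipsoid per step, as in [1].

We borrow two ideas. Maintaining an outer ellipsoid together with a scaled inner copy is used for streaming convex hulls by Makarychev, Manoj and Ovsiankin [18]. Proving convergence by shrinking order intervals is standard in nonlinear Perron–Frobenius theory [19]. The trace recursion is not order-preserving, and the main step in Sec. VII is a change of variables that makes it so.

## III. Problem Statement

We write $\mathcal E(Q)=\{Q^{1/2}v:\|v\|\le1\}$ for $Q\succeq0$, $\mathcal B$ for the unit ball, and $r(\mathcal S)=\max_{x\in\mathcal S}\|x\|$ for the radius of a set. Matrix norms are spectral norms. The state dimension is $p\ge2$.

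In [1], a plan consists of affine policies with gains $K_t$ around a nominal trajectory. Let $H_t$ be the closed-loop Jacobian along this trajectory, and let $\xi_t$ be the deviation from it. If the confidence intervals of the statistical model hold and $\xi_t\in\mathcal R_t$, then $\xi_{t+1}\in H_t\xi_t+d_t\mathcal B$, where

$$d_t=\sigma_t+L\ell_t+\tfrac M2\ell_t^2,\qquad \ell_t=\max_{\xi\in\mathcal R_t}\|C_t\xi\|,\qquad C_t=\begin{bmatrix}I\\K_t\end{bmatrix}. \tag{1}$$

Here $\sigma_t>0$, $L$ and $M$ are $\sqrt p$ times the confidence half-width, the Lipschitz constant of the model error, and the curvature bound of the prior model. We take the largest value over the outputs. When all outputs share these constants, $d_t\mathcal B$ is the error ellipsoid of [1]. The second propagation scheme of [1] has the same form. In both schemes, the matrices $H_t$ do not depend on the tube.

We allow general disturbance ellipsoids $\mathcal E(D_t)$ with $D_t\succ0$. The *exact sets* are

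$$\mathcal S_0=\{0\},\qquad \mathcal S_{t+1}=H_t\mathcal S_t\oplus\mathcal E(D_t).$$

**Definition 1.** A *tube* is a sequence $\mathcal R_t=\mathcal E(Q_t)$ with $Q_0=0$ and

$$\mathcal R_{t+1}\supseteq H_t\mathcal R_t\oplus\mathcal E(D_t). \tag{2}$$

A *causal rule* is any deterministic method that chooses $\mathcal R_{t+1}$ from $(H_s,D_s)_{s\le t}$.

Other centers would not help, since an ellipsoid that contains a symmetric set still contains it after being moved to the origin.

**Definition 2.** Let $\bar{\mathcal S}_t$ be the exact sets for $D_t=I$, and let $G>1$. The sequence $(H_t)$ has *gain at most $G$* if $r(\bar{\mathcal S}_t)\le G$ for all $t$.

Our goal is to find, in terms of $G$, the model errors (1) under which a tube stays bounded.

## IV. Background

The support function $h_{\mathcal S}(x)=\max_{y\in\mathcal S}x^\top y$ is additive under Minkowski sums and characterizes inclusion of compact convex sets. For an ellipsoid, $h_{\mathcal E(Q)}(x)=\sqrt{x^\top Qx}$. Write $A_t=H_tQ_tH_t^\top$. For every weight $c_t>0$, the update

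$$Q_{t+1}=(1+c_t^{-1})A_t+(1+c_t)D_t \tag{3}$$

satisfies (2). If $A_t=0$, every rule of the form (3) sets $Q_{t+1}=D_t$. The *trace rule*, used in [1], is

$$c_t=\left(\operatorname{tr}A_t/\operatorname{tr}D_t\right)^{1/2}.$$

Our lower bounds for arbitrary ellipsoids rest on the following observation.

**Lemma 3.** Let $Q\succ0$. If the projection of $\mathcal E(Q)$ onto coordinates $i\ne j$ contains both points $(z_i,\pm z_j)$, then $z_i^2/Q_{ii}+z_j^2/Q_{jj}\le1$.

*Proof.* Call the left side $\Sigma$, and put $x_\pm=(z_i/Q_{ii})e_i\pm(z_j/Q_{jj})e_j$. Then $h_{\mathcal E(Q)}(x_\pm)\ge\Sigma$. The two values $x_\pm^\top Qx_\pm$ have average $\Sigma$, so $\Sigma^2\le\Sigma$. ∎

## V. Predictions under Given Disturbances

We first regard the $D_t$ as given and ask for the smallest $\rho$ such that $\mathcal R_t\subseteq\sqrt\rho\,\mathcal S_t$.

### A. A rule that certifies its own error

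Suppose we know that $\mathcal R_t\subseteq\sqrt{\rho_t}\,\mathcal S_t$ for some $\rho_t\ge1$. Normalize a direction by $x^\top D_tx=1$ and put $a=\sqrt{x^\top A_tx}$. Then $a\in[a_-,a_+]$, where $a_\pm^2$ are the extreme eigenvalues of $D_t^{-1}A_t$, and

$$h_{\mathcal S_{t+1}}(x)\ge a/\sqrt{\rho_t}+1. \tag{4}$$

With $w=a/(a+\sqrt{\rho_t})$, the update (3) with weight $c$ gives

$$\frac{x^\top Q_{t+1}x}{h_{\mathcal S_{t+1}}(x)^2}\le\frac{(1+c^{-1})a^2+1+c}{(a/\sqrt{\rho_t}+1)^2}=(1+c)\Big(\frac{\rho_tw^2}{c}+(1-w)^2\Big)=:J_c(w). \tag{5}$$

We choose the weight that minimizes the largest value of this bound. With $w_\pm=a_\pm/(a_\pm+\sqrt{\rho_t})$, the *certified rule* is

$$\hat c=\rho_t\,\frac{w_++w_-}{2-w_+-w_-},\qquad c_t=\min\{a_+,\hat c\},\qquad \rho_{t+1}=J_{c_t}(w_+). \tag{6}$$

If $A_t=0$, and in particular at $t=0$, it sets $\rho_{t+1}=1$.

**Lemma 4.** If $A_t\neq0$, then $\rho_{t+1}=\min_{c>0}\max_{w\in[w_-,w_+]}J_c(w)\ge1$, and the minimum is attained at $c_t$.

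*Proof.* Since $J_c$ is convex in $w$, the maximum is attained at an endpoint. We have

$$J_c(w_+)-J_c(w_-)=(1+c)(w_+-w_-)(2-w_+-w_-)(\hat c/c-1).$$

So the maximum is $J_c(w_+)$ for $c\le\hat c$, and $J_c(w_-)$ for $c\ge\hat c$. By (5), $J_c(w_\pm)$ decreases in $c$ up to $a_\pm$ and increases afterwards. Since

$$\hat c\ge\rho_tw_-/(1-w_-)=\sqrt{\rho_t}\,a_-\ge a_-,$$

the minimizer is $\min\{a_+,\hat c\}$. Finally, $(1+c^{-1})a_+^2+1+c\ge(a_++1)^2$ and $\rho_t\ge1$ give $\rho_{t+1}\ge1$. ∎

### B. The minimax overestimation factor

Define

$$\omega=\frac{G-1}{G+1},\qquad \rho^\star_T=\sum_{k=0}^{T-1}\omega^k=\frac{G+1}2\,(1-\omega^T).$$

The certified rule knows neither $G$ nor $T$. Nevertheless, it is optimal for every pair.

**Theorem 5.**

(a) The certified rule satisfies $\mathcal S_T\subseteq\mathcal R_T\subseteq\sqrt{\rho_T}\,\mathcal S_T$. If $\mathcal S_{t+1}\subseteq G\,\mathcal E(D_t)$ for all $t<T$, then $\rho_T\le\rho_T^\star$.

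(b) Let $D_t=I$. For every causal rule there is a sequence $(H_t)$ of gain at most $G$ such that, for all $T\ge1$, the inclusion $\mathcal R_T\subseteq\sqrt\rho\,\mathcal S_T$ forces $\rho\ge\rho^\star_T$.

(c) Let $D_t=I$ and $H_t=(1-1/G)e_1e_1^\top$, which has gain at most $G$. Any tube, causal or not, with $\mathcal R_t\subseteq\sqrt\rho\,\mathcal S_t$ for all $t$ has $\rho\ge G^2/(2G-1)>G/2$.

*Proof.* (a) The inclusions follow by induction from (2), (5) and Lemma 4. For the bound, suppose that $A_t\ne0$. The hypothesis and (4) give $a_+/\sqrt{\rho_t}+1\le G$, that is, $w_+\le1-1/G$. For the trial weight $c=\omega\rho_t$, we have

$$J_c(0)=1+c,\qquad J_c(1-1/G)=(1+c)\,\frac{(G-1)^2/\omega+1}{G^2}=1+c.$$

By convexity and Lemma 4, $\rho_{t+1}\le1+\omega\rho_t$. Since $\rho_1=1$, and $\rho_{t+1}=1$ whenever $A_t=0$, the claim follows.

(b) For $t\ge1$, let $\alpha_t=\max_{x\ne0}h_{\mathcal R_t}(x)/h_{\mathcal S_t}(x)$. Set $H_0=0$, so that $\alpha_1\ge1$. Once the rule has chosen $\mathcal R_t$, take a maximizer $y_t$ scaled to $h_{\mathcal S_t}(y_t)=G-1$, and set $H_t=e_1y_t^\top$. Then

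$$\mathcal S_{t+1}=(G-1)[-e_1,e_1]\oplus\mathcal B,\qquad H_t\mathcal R_t=\alpha_t(G-1)[-e_1,e_1].$$

In particular, the gain is at most $G$, and

$$(Q_{t+1})_{11}\le\alpha_{t+1}^2G^2,\qquad (Q_{t+1})_{22}\le\alpha_{t+1}^2.$$

Assume that $\alpha_t^2\ge\rho_t^\star$. Put $b=\sqrt{\rho^\star_t}\,(G-1)$ and $s=b/(G^2-1)\le1$. By (2), $\mathcal R_{t+1}$ contains $(b+s)e_1\pm\sqrt{1-s^2}\,e_2$. Lemma 3 yields

$$\alpha_{t+1}^2\ge\frac{(b+s)^2}{G^2}+1-s^2=1+\frac{b^2}{G^2-1}=1+\omega\rho^\star_t=\rho^\star_{t+1}.$$

(c) Let $\lambda=1-1/G$. For $t\ge1$, we have $(Q_t)_{22}\le\rho$, and $q=\sup_t(Q_t)_{11}$ is finite. The ellipsoid $\mathcal R_{t+1}$ contains $\lambda\sqrt{(Q_t)_{11}}\,e_1\pm e_2$. Lemma 3 gives $\lambda^2(Q_t)_{11}/q+1/\rho\le1$. Taking the supremum over $t$ gives $\rho\ge1/(1-\lambda^2)=G^2/(2G-1)$. ∎

Since $\rho_T^\star\le\min\{T,(G+1)/2\}$, part (a) covers both short horizons and stable dynamics. Part (c) shows that, over long horizons, knowing the whole plan improves the squared worst-case factor by less than $1/2$. The certified rule is also exact whenever every $A_t$ is a multiple of $D_t$.

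## VI. Predictions under State-Dependent Uncertainty

We now let $D_t=d_t^2I$, where $d_t$ depends on the tube. We describe this dependence by a nondecreasing function $\varphi:[0,\infty)\to(0,\infty)$ and its *effective Lipschitz constant*

$$\Lambda=\inf_{r>0}\varphi(r)/r .$$

For $\varphi(r)=\sigma+Lr+Mr^2/2$, we have $\Lambda=L+\sqrt{2\sigma M}$. In (1), $r(\mathcal R_t)\le\ell_t\le\|C_t\|\,r(\mathcal R_t)$. So the lower bounds below apply to (1) directly, and the upper bounds apply after multiplying $\Lambda$ by $\sup_t\|C_t\|$.

### A. The cube-root rule

The radii $d_t$ may rise and fall along a plan. A memoryless weight handles this, namely the *cube-root rule*

$$c_t=\left(\frac{\|A_t\|}{4\|D_t\|}\right)^{1/3}. \tag{7}$$

**Lemma 6.** Let $(H_t)$ have gain at most $G$, and let $0<d_s\le\bar d$ for $s<t$. Then $\mathcal R_t\subseteq\alpha\bar d\,\bar{\mathcal S}_t$, where

$$\alpha=\sqrt{1+G/2}\ \text{ for the cube-root rule},\qquad \alpha=\max\{G,\sqrt p/2\}\ \text{ for the trace rule}.$$

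*Proof.* Both rules are invariant under scaling, so we take $\bar d=1$ and use induction. The step is immediate if $A_t=0$. Otherwise, fix a unit vector $x$ and put

$$q=x^\top A_tx,\qquad h=h_{\bar{\mathcal S}_t}(H_t^\top x),\qquad m=\|A_t\|^{1/2}.$$

Then $h_{\bar{\mathcal S}_{t+1}}(x)=h+1\le G$. The induction hypothesis gives $\sqrt q\le\alpha h$ and $m\le\alpha(G-1)$. Since

$$x^\top Q_{t+1}x=q+q/c_t+(1+c_t)d_t^2,$$

the desired bound $\alpha^2(h+1)^2$ follows once we show

$$\sqrt q/c_t\le2\alpha\qquad\text{and}\qquad(1+c_t)d_t^2\le\alpha^2 .$$

For the cube-root rule,

$$(\sqrt q/c_t)^3\le4md_t^2\le4\alpha(G-1)\le8\alpha^3,$$

$$(c_td_t^2)^3=\frac{m^2d_t^4}{4}\le\frac{(G+2)(G-1)^2}{8}\le\Big(\frac G2\Big)^3 .$$

For the trace rule, $c_t=\sqrt{\operatorname{tr}A_t/p}\,/d_t$. Hence $\sqrt q/c_t\le\sqrt p\le2\alpha$, and

$$(1+c_t)d_t^2\le1+m\le1+\alpha(G-1)\le\alpha^2 .\qquad∎$$

**Theorem 7.** Let $(H_t)$ have gain at most $G$, let $0<d_t\le\varphi(r(\mathcal R_t))$, and take $\alpha$ from Lemma 6. If $\alpha G\varphi(\bar r)\le\bar r$ for some $\bar r>0$, then $r(\mathcal R_t)\le\bar r$ for all $t$. In particular, the tube is bounded if $\Lambda<1/(\alpha G)$.

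*Proof.* If $r(\mathcal R_s)\le\bar r$ for all $s<t$, apply Lemma 6 with $\bar d=\varphi(\bar r)$. This gives $r(\mathcal R_t)\le\alpha G\varphi(\bar r)\le\bar r$. ∎

For exact propagation, the same argument holds with $\alpha=1$, and $H_t=(1-1/G)I$ shows that the threshold $1/G$ is sharp.

### B. Matching lower bounds

**Theorem 8.** Let $d_t\ge\varphi(r(\mathcal R_t))$ for all $t$.

(a) There is a constant matrix $H$ of gain at most $G$ for which the trace rule diverges exponentially whenever $\Lambda>\sqrt3/(G-1)^2$. For the same $H$ and $d_t=1$, the trace rule gives

$$r(\mathcal R_T)\ge(G-1)^{2-2^{2-T}}/\sqrt3\qquad(T\ge2).$$

(b) If $\Lambda>\dfrac{\sqrt{2G-1}}{G(G-1)}$, then every causal rule diverges exponentially on some sequence of gain at most $G$.

(c) If $p\ge3$, there is a constant matrix $H$ of gain at most $G$ for which every tube, causal or not, is unbounded whenever $\Lambda>2^{5/4}(G-1)^{-3/2}$.

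*Proof.* (a) Let $k=\lfloor p/2\rfloor$ and $H=(G-1)\sum_{i=1}^ke_ie_{k+i}^\top$. Since $H^2=0$, the gain is $G$. Each $Q_t$ is diagonal, and its entries $k+1,\dots,2k$ have a common value $b_t$. Put $a_t=(G-1)\sqrt{b_t}$. For $t\ge1$,

$$c_t=\sqrt{k/p}\;a_t/d_t,\qquad b_{t+1}=(1+c_t)d_t^2,\qquad r(\mathcal R_{t+1})\ge a_t.$$

As $k/p\ge1/3$, we obtain

$$a_{t+1}^2\ge g\,a_td_t,\qquad g=(G-1)^2/\sqrt3 .$$

For $d_t=1$, we have $a_1=G-1$ and hence $a_t\ge g\,(a_1/g)^{2^{1-t}}$, which implies the stated bound. In general, $d_t\ge\Lambda a_{t-1}$ for $t\ge2$, so

$$a_{t+1}^2a_t\ge g\Lambda\;a_t^2a_{t-1}.$$

Thus the tube diverges exponentially if $g\Lambda>1$.

(b) Let $\lambda=1-1/G$. Once the rule has chosen $Q_t$, take the vector $y_t\in\{\lambda e_1,(G-1)e_2\}$ that maximizes $a_t^2=y_t^\top Q_ty_t$, and set $H_t=e_1y_t^\top$. By induction, $\bar{\mathcal S}_t\subseteq(G-1)[-e_1,e_1]\oplus\mathcal B$, so the gain is at most $G$.

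The ellipsoid $\mathcal R_{t+1}$ contains $a_te_1\pm d_te_2$. By the choice of $y_{t+1}$,

$$(Q_{t+1})_{11}\le a_{t+1}^2/\lambda^2,\qquad (Q_{t+1})_{22}\le a_{t+1}^2/(G-1)^2.$$

Lemma 3 and $d_t\ge\Lambda a_{t-1}$ give, for $t\ge1$,

$$a_{t+1}^2\ge\lambda^2a_t^2+(G-1)^2d_t^2\ge\lambda^2a_t^2+(G-1)^2\Lambda^2a_{t-1}^2 . \tag{8}$$

The hypothesis says that the two coefficients on the right sum to more than one. Since $a_1>0$, the sequence $a_t$ grows exponentially, and $r(\mathcal R_{t+1})\ge a_t$.

(c) Put $m=(G-1)/\sqrt2$, $\lambda=m/(m+1)$ and $H=\lambda e_1e_1^\top+me_2e_3^\top$. Then

$$\bar{\mathcal S}_t\subseteq m[-e_1,e_1]\oplus m[-e_2,e_2]\oplus\mathcal B,$$

so the gain is at most $G$. Suppose that a tube is bounded. Then $u_t=(Q_t)_{11}$ and $v_t=(Q_t)_{33}$, for $t\ge1$, lie in a compact subset of $(0,\infty)$.

The projection of $\mathcal R_{t+1}$ onto coordinates $1$ and $3$ contains $(\lambda\sqrt{u_t},\pm d_t)$. Moreover, $d_t\ge\Lambda r(\mathcal R_t)\ge\Lambda m\sqrt{v_{t-1}}$. Lemma 3 gives

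$$\lambda^2\frac{u_t}{u_{t+1}}+\Lambda^2m^2\frac{v_{t-1}}{v_{t+1}}\le1 .$$

Average over $t=2,\dots,N+1$ and apply the inequality of arithmetic and geometric means to each ratio. Both products telescope, so letting $N\to\infty$ gives $\lambda^2+\Lambda^2m^2\le1$. Therefore $\Lambda^2\le2/m^3=2^{5/2}(G-1)^{-3}$. ∎

For $d_t=1$, the first inequality in (8) gives $\liminf_ta_t\ge G(G-1)/\sqrt{2G-1}$. Together with Lemma 6 and Theorems 7 and 8, this establishes every entry of Table I.

The example in (a) explains the loss. The trace rule picks a large weight when $A_t$ is large in some direction. This inflates the new disturbance in all directions, including those that the dynamics amplify next.

## VII. The Trace Rule in Time-Invariant Loops

We now turn from worst cases to a single system. Let $H_t=H\ne0$ have spectral radius $\operatorname{spr}(H)<1$, and let $D_t=d_t^2D$. In this section, $Q_0\succeq0$ may be arbitrary, and $D\succeq0$ may be singular as long as $(H,D^{1/2})$ is controllable.

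### A. Global convergence

For $0<\theta<\bar\theta=\operatorname{spr}(H)^{-2}\in(1,\infty]$, define

$$P_\theta=\sum_{k\ge0}\theta^kH^kD(H^k)^\top,\qquad \tau(Q)=\frac{\operatorname{tr}(HQH^\top)}{\operatorname{tr}D},\qquad \gamma(\theta)=\theta\,\tau(P_\theta).$$

Then $P_\theta=\theta HP_\theta H^\top+D\succ0$ and $1+\gamma(\theta)=\operatorname{tr}P_\theta/\operatorname{tr}D$.

The function $\gamma$ increases continuously and strictly from $0$ to $\infty$. Divergence is clear if $\bar\theta=\infty$. Otherwise, a left eigenvector $y$ for a dominant eigenvalue satisfies $y^*P_\theta y=y^*Dy/(1-\theta/\bar\theta)$, and $y^*Dy>0$ by controllability. Hence

$$(\theta-1)\,\gamma(\theta)=1 \tag{9}$$

has a unique solution $\theta_\star\in(1,\bar\theta)$. Put $c_\star=\gamma(\theta_\star)$ and $Q_\star=(1+c_\star)P_{\theta_\star}$. Then

$$\theta_\star=1+1/c_\star,\qquad \tau(Q_\star)=c_\star^2,\qquad Q_\star=\theta_\star HQ_\star H^\top+(1+c_\star)D .$$

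Thus $Q_\star$ is a fixed point of the trace rule with $d_t=1$.

**Theorem 9.** If $d_t=1$, the trace rule converges geometrically to $Q_\star$ from every $Q_0\succeq0$.

*Proof.* Since $Q_{t+1}\succeq A_t+D$, we have $Q_t\succ0$ for all $t\ge p$. After a shift of time, we may assume this for all $t$. Write $\theta=\theta_\star$ and $W=(1+c_\star)D$. Introduce

$$v_0=1,\qquad v_{t+1}=\frac{\theta v_t}{1+1/c_t},\qquad Z_t=v_tQ_t,\qquad s_t=\frac{v_tc_t}{c_\star}.$$

Using $c_t^2=\tau(Q_t)$ and $\theta c_\star=1+c_\star$, the recursion becomes

$$s_t=\sqrt{\frac{v_t\,\tau(Z_t)}{\tau(Q_\star)}},\qquad Z_{t+1}=\theta HZ_tH^\top+s_tW,\qquad \frac1{v_{t+1}}=\frac{\theta^{-1}}{v_t}+\frac{1-\theta^{-1}}{s_t}. \tag{10}$$

This system is order-preserving and homogeneous in $(Z,v)$, and it fixes $(Q_\star,1)$. Let $[l_t,u_t]$ be the smallest interval that contains $v_t$ and satisfies $l_tQ_\star\preceq Z_t\preceq u_tQ_\star$. By (10), these intervals are nested, and $l_0>0$.

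Fix $t$, and write $l=l_t$ and $u=u_t$. For $n\ge0$, we have $\sqrt{lv_{t+n}}\le s_{t+n}\le\sqrt{uv_{t+n}}$. The last equation in (10), together with the bound of the harmonic mean by the arithmetic mean, gives

$$u-v_{t+n}\ge\theta^{-n}(u-v_t),\qquad \frac1l-\frac1{v_{t+n}}\ge\theta^{-n}\Big(\frac1l-\frac1{v_t}\Big).$$

The second inequality implies $v_{t+n}-l\ge\theta^{-n}(l/u)(v_t-l)$. For $v\in[l,u]$, we also have

$$u-\sqrt{uv}\ge\tfrac12(u-v),\qquad \sqrt{lv}-l\ge\tfrac12\sqrt{l/u}\,(v-l).$$

Set $\delta=\frac12\theta^{-p}(l_0/u_0)^{3/2}$. It follows that, for $0\le n\le p$, both $v_{t+n}$ and $s_{t+n}$ lie in

$$[\,l+\delta(v_t-l),\ u-\delta(u-v_t)\,].$$

By controllability, there is $\eta\in(0,1]$ with $\sum_{k<p}\theta^kH^kW(H^k)^\top\succeq\eta Q_\star$. Unrolling (10) over $p$ steps gives

$$uQ_\star-Z_{t+p}\succeq\sum_{k<p}(u-s_{t+p-1-k})\,\theta^kH^kW(H^k)^\top\succeq\eta\delta(u-v_t)Q_\star .$$

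In the same way, $Z_{t+p}-lQ_\star\succeq\eta\delta(v_t-l)Q_\star$. Hence

$$u_{t+p}-l_{t+p}\le(1-\eta\delta)(u_t-l_t).$$

The intervals shrink geometrically to a positive number, so $Q_t=Z_t/v_t\to Q_\star$ geometrically. ∎

### B. The exact Lipschitz threshold

From now on, let $D\succ0$ and $L>0$. Let $\ell(Q)=\|CQC^\top\|^{1/2}$ for a fixed matrix $C$ of full column rank, as in (1), and define

$$\kappa=\ell(Q_\star).$$

We first treat the Lipschitz remainder alone.

**Lemma 10.** Let $d_t=L\ell(Q_t)$ and $Q_0\succ0$. If $L\kappa<1$, then $Q_t\to0$, uniformly for $Q_0$ in compact sets of positive definite matrices. If $L\kappa>1$, then $Q_t$ diverges exponentially.

*Proof.* The function $\psi(Q)=\sqrt{\tau(Q)}\,\ell(Q)$ is order-preserving and homogeneous of degree one. The recursion reads

$$Q_{t+1}=(1+1/c_t)\big(A_t+L\psi(Q_t)D\big),\qquad c_t=\frac{\tau(Q_t)}{L\psi(Q_t)}.$$

The map $\theta\mapsto\theta\psi(P_\theta)$ increases continuously and strictly from $0$ to $\infty$. At $\theta_\star$, it equals $\psi(Q_\star)/c_\star=\kappa$. Let $\vartheta$ solve $L\vartheta\psi(P_\vartheta)=1$, and put $P=P_\vartheta$. Then $\vartheta>\theta_\star$ if $L\kappa<1$, and $\vartheta<\theta_\star$ if $L\kappa>1$.

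Define $Z_t$ by $Q_t=Z_t\prod_{j<t}\big((1+1/c_j)/\vartheta\big)$. Then

$$Z_{t+1}=\vartheta HZ_tH^\top+s_tD,\qquad s_t=\psi(Z_t)/\psi(P).$$

Choose $\eta\in(0,1]$ with $D\succeq\eta P$. If $lP\preceq Z_t\preceq uP$, then $s_t\in[l,u]$ and

$$\big(l+\eta(s_t-l)\big)P\preceq Z_{t+1}\preceq\big(u-\eta(u-s_t)\big)P .$$

So the gap $u-l$ contracts by the factor $1-\eta$ at each step, and $Z_t$ converges to a positive multiple of $P$. Consequently $c_t\to\tau(P)/(L\psi(P))=\gamma(\vartheta)$. These limits are uniform on compact sets of initial conditions.

The factors $(1+1/c_t)/\vartheta$ therefore converge to

$$\mu=\frac{1+1/\gamma(\vartheta)}{\vartheta}.$$

This expression is strictly decreasing in $\vartheta$, and it equals one at $\theta_\star$ by (9). ∎

**Theorem 11.** Let $Q_0=0$, $\bar\sigma>0$ and $d_t=\sigma_t+L\ell(Q_t)$. The tube of the trace rule is bounded for every sequence $\sigma_t\in(0,\bar\sigma]$ if and only if $L\kappa<1$. In that case, its radius is at most a constant times $\bar\sigma$.

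*Proof.* With $A=HQH^\top$ and $d=\sigma+L\ell(Q)$, one step of the recursion is

$$\Phi_\sigma(Q)=A+d\,A/\sqrt{\tau(Q)}+\big(d\sqrt{\tau(Q)}+d^2\big)D,$$

where the middle term is zero if $A=0$. Since $\|A\|\le\tau(Q)\operatorname{tr}D$, this map is continuous in $\sigma\ge0$ and $Q\succeq0$. It also satisfies $\Phi_{s\sigma}(s^2Q)=s^2\Phi_\sigma(Q)$ for $s>0$.

Suppose that $L\kappa<1$. The map $\Phi_0$ sends $\{Q\succeq0:\|Q\|=1\}$ into a compact set of positive definite matrices. By Lemma 10 and scaling, some iterate $\Phi_0^n$ maps $\{\|Q\|\le1\}$ into $\{\|Q\|\le1/2\}$.

By uniform continuity, there is $\varepsilon>0$ such that any $n$ steps with $\sigma_t\le\varepsilon$ map $\{\|Q\|\le1\}$ into itself. The intermediate matrices are uniformly bounded. Scaling by $\bar\sigma/\varepsilon$ proves the bound.

Suppose that $L\kappa\ge1$. Set $\sigma_0=\bar\sigma$ and $j_0=0$. For $t\ge1$, let $j_t\ge j_{t-1}$ be the least integer for which $\sigma_t=2^{-j_t}\ell(Q_t)$ is at most $\bar\sigma$. If the tube were bounded, $j_t$ would eventually equal a constant $j$. The tube would then follow the recursion of Lemma 10 with Lipschitz constant $L+2^{-j}>1/\kappa$, and it would diverge. ∎

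**Remark 12.** With curvature $M>0$ and constant $\sigma>0$, Theorem 9 shows that the equilibria are exactly the matrices $d^2Q_\star$ with

$$d=\sigma+L\kappa d+M\kappa^2d^2/2,\qquad d>0.$$

One exists if and only if $(L+\sqrt{2\sigma M})\,\kappa\le1$. We do not determine their regions of attraction.

## VIII. Practical Considerations

### A. Feasibility for all horizons

The safety argument of [1] uses the choice of weight only through the inclusion (2). It is therefore unaffected by switching to (6) or (7). What changes is the set of feasible plans.

**Corollary 13.** Consider a plan of any length with gain at most $G$, $\sigma_t\le\bar\sigma$ and $\|C_t\|\le k$. Put $\Gamma=G\sqrt{1+G/2}$. If

$$\Gamma kL\le\tfrac12\qquad\text{and}\qquad\Gamma^2k^2M\bar\sigma\le\tfrac18,$$

then every ellipsoid of the cube-root rule under (1) has radius at most $\bar r=4\Gamma\bar\sigma$.

*Proof.* The function $\varphi(r)=\bar\sigma+kLr+k^2Mr^2/2$ satisfies $\Gamma\varphi(\bar r)\le\Gamma\bar\sigma(1+2+1)=\bar r$. Apply Theorem 7. ∎

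Such a plan is feasible for SafeMPC if its nominal trajectory meets the state and terminal constraints with margin $\bar r$, and the input constraints with margin $k\bar r$. For fixed $k$ and $M>0$, the curvature condition asks for a model accuracy of order $G^{-3}$. In the model of Sec. VI, Theorem 8 shows that this order is necessary in the worst case, and that the trace rule needs order $G^{-4}$.

### B. A worked example

Let $p=2$, $H=10\,e_1e_2^\top$ and $D_t=I$. This loop is deadbeat, with $G=11$. The radius $r(\mathcal R_{t+1})$ is $\sqrt{(1+c_t)(1+2c_t)}$ for the trace rule, $\sqrt{(1+c_t)(1+4c_t^2)}$ for the cube-root rule, and $11\sqrt{\rho^\star_{t+1}}$ for the certified rule.

**Table II.** Radius of $\mathcal R_T$ in the example.

| Propagation | $T=2$ | $T=3$ | $T=4$ | $T=5$ | $T\to\infty$ |
|---|---|---|---|---|---|
| Exact sets | 11.0 | 11.0 | 11.0 | 11.0 | 11.0 |
| Trace rule | 11.1 | 29.5 | 47.0 | 58.9 | 73.2 |
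| Cube-root rule | 11.8 | 22.0 | 26.0 | 27.2 | 27.7 |
| Certified rule | 14.9 | 17.5 | 19.4 | 20.8 | 26.9 |

The loss is already large at the horizons used in [1]. With $C=I$ and $M=0$, the trace rule tolerates exactly $L<1/\kappa\approx0.0137$. The cube-root rule tolerates at least $L\le0.035$, and the exact sets tolerate $L<1/11$.

Worst-case optimality does not imply superiority on every system. For $H=\lambda I$, the trace and certified rules are exact, while the cube-root rule is not. Several rules can be run in parallel, since each of their tubes contains the true trajectory on the same confidence event.

## IX. Conclusion

We determined how much model error step-by-step ellipsoidal predictions can tolerate. The minimum-trace rule squares the peak-to-peak gain in the worst case. The best possible exponent is $3/2$, and a cube-root weight attains it with the asymptotically optimal constant among causal rules. A second rule achieves the exact minimax overestimation factor for every gain and horizon. For time-invariant loops, the trace recursion converges globally under constant disturbances and has an explicit Lipschitz threshold. We leave open how closely a causal rule can match the best tube in hindsight on each individual system.
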